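\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\calP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Online $k$-means Clustering without Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online $k$-means clustering a learner commits to $k$ centres, sees a point of $[0,1]^d$, and pays its squared distance to the nearest of them. Cohen-Addad, Guedj, Kanade and Rom proved that loss $(1+\eps)\opt+\tilde O(\sqrt T)$ over $T$ rounds is achievable in time $T\cdot O(\sqrt d\,k^2\eps^{-2}\log T)^{k(d+O(1))}$. Their proof goes through a streaming bicriteria approximation and an incremental coreset. We give a short proof that uses neither and relies on no outside result. We run multiplicative weights over the cells of a quadtree, and split a cell when a counter of nearby points reaches a threshold. The threshold doubles at regular intervals in the sequence of splits, and one application of the pigeonhole principle bounds it in terms of $\opt$. The same argument gives expected loss $(1+\eps)\opt+O(kd^2\eps^{-1}\log T)$, with a smaller running time.
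\end{abstract}

\section{Introduction}

Clustering is a basic way to summarise unlabelled data, and the summary is often needed while the data is still arriving. The regret framework judges such a summary by how well it fits the next point. In round $t=1,\dots,T$ the learner announces $k$ centres $C_t$. A point $x_t\in[0,1]^d$ is then revealed, and the learner pays $\ell(C_t,x_t)=\min_{c\in C_t}\|x_t-c\|^2$. Its \emph{regret} is $L_T-\opt$, where
\[
L_T=\sum_{t=1}^T\ell(C_t,x_t),\qquad \opt=\min_{|C|=k}\ \sum_{t=1}^T\ell(C,x_t).
\]

Cohen-Addad, Guedj, Kanade and Rom \cite{CGKR} showed that the multiplicative weights update algorithm (MWUA) on a uniform grid has expected regret $\tilde O(\sqrt T)$, at a cost of $T^{\Theta(kd)}$ time. Their main theorem (Theorem~3.1 of the arXiv version) makes the time nearly linear in $T$ by conceding a factor $1+\eps$. It provides a randomised algorithm with regret
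\begin{equation}\label{eq:old-regret}
\eps\cdot\opt+O\Bigl(k\sqrt{d^3T}\,\log\frac{kT^3\sqrt d}{\eps^2}\Bigr)
\end{equation}
and running time
\begin{equation}\label{eq:old-time}
T\cdot O\bigl(\sqrt d\,k^2\eps^{-2}\log T\bigr)^{k(d+O(1))}.
\end{equation}
This paper gives a simpler proof that these bounds can be achieved. The simplification extends to the algorithm: we prove the bounds for a stripped-down variant of theirs.

\subsection{Our Contributions}

\begin{itemize}
\item[-] We prove \eqref{eq:old-regret} and \eqref{eq:old-time} from first principles, for every stream and with $k$ centres per round (Corollary~\ref{cor:main}). As in \cite{CGKR}, the experts are $k$-tuples of regions from a partition that is refined over time. There, the refinement is driven by a coreset, which preserves the cost of every solution on every prefix of the stream. Here it is driven by one counter per region. This is enough because only the $O(k\log T)$ regions that contain an optimal centre need to be accurate.

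\item[-] The same proof gives more. The additive term can be taken to be $O(kd^2\eps^{-1}\log T)$, and the base of the exponential in \eqref{eq:old-time} drops to $O(\eps^{-1}\sqrt{dk\log T})$ (Theorem~\ref{thm:main}).
\end{itemize}

\subsection{Related Work}

The closest work is that of Cohen-Addad et al.\ \cite{CGKR}, who attribute the model to Dasgupta. Theirs is the only earlier proof of \eqref{eq:old-regret} and \eqref{eq:old-time} that we know. It runs the bicriteria algorithm of Charikar, O'Callaghan and Panigrahy \cite{COP}, builds an incremental version of Chen's coreset \cite{Chen} on top of it, and refines a dyadic partition in shells around each coreset point. A telescoping sum over phases then carries the guarantee from the coresets back to the stream. We remove these four steps. We keep their choice of experts, their idea of passing weights down when a region splits, and their comparator, which follows the regions containing the optimal centres.

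Frahling and Sohler \cite{FS} build coresets by subdividing the heavy cells of nested grids. They count heavy cells by separating the few near an optimal centre from the rest, whose points are expensive for the optimum. Our pigeonhole step uses the same distinction.

Liberty, Sriharsha and Sviridenko \cite{LSS}, building on Meyerson \cite{Mey}, avoid knowing the optimal cost by doubling a facility cost whenever too many centres have been opened. Our threshold follows this rule. Their algorithm opens more than $k$ centres and sees each point before serving it.

The analysis of the weights is the standard potential argument, for which see Arora, Hazan and Kale \cite{AHK}. Podimata and Slivkins \cite{PS} also divide the weight of a region evenly among its children, in their work on adversarial Lipschitz bandits.

Dong and Yoshida \cite{DY} obtain a polylogarithmic additive term for online clustering when the points arrive in random order, and Sakaue and Yoshida \cite{SY} refine that result. We make no assumption on the order.

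Gogate, Lu, Woodruff and Zhou \cite{GLWZ} use a random projection and running means to obtain an expert set whose size is independent of $d$ and $T$. Their bound has an additional term $O(\eps T)$, so it does not give \eqref{eq:old-regret}.

\section{Basic Results}\label{sec:basic}

\subsection{Preliminaries and Notation}

Throughout, $0<\eps\le1$ and $T\ge2$, norms are Euclidean, and $\log$ has base $2$. As in \cite{CGKR}, the learner knows $T$. The stream is arbitrary and fixed, and expectations are over the learner's random choices. Running time counts arithmetic operations on reals and uniform random draws. We allow centres to coincide, since replacing a duplicate by any other point cannot increase the loss.

Fix an optimal solution $C^*=(c_1^*,\dots,c_k^*)$ and let $r_t=\min_i\|x_t-c_i^*\|$, so that $\opt=\sum_t r_t^2$. We may take each $c_i^*$ in $[0,1]^d$, because projecting onto the box does not increase the distance to any data point. Centres in the box lose at most $d$ per round.

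\subsection{Dyadic Regions}

A \emph{region} of \emph{level} $j\ge0$ is a cube $Q\subseteq[0,1]^d$ that is a product of intervals $[i2^{-j},(i+1)2^{-j})$ with $i$ an integer. An interval that ends at $1$ includes $1$. The side of $Q$ is $s(Q)=2^{-j}$, and its \emph{children} are the $2^d$ regions of level $j+1$ that partition it. We write $\dist(p,Q)=\inf_{q\in Q}\|p-q\|$. The following count is checked in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:count}
For any point $p$ and integer $m\ge0$, each level has at most $(2m+2)^d$ regions $Q$ with $\dist(p,Q)\le m\,s(Q)$.
\end{lemma}

Given a partition $\calP$ of $[0,1]^d$ into regions, an \emph{expert} is a product $E=Q_1\times\dots\times Q_k$ with every $Q_i\in\calP$. It predicts the midpoints of $Q_1,\dots,Q_k$, and $\ell(E,x)$ denotes the loss of this prediction. The set $\calP^k$ of experts is a partition of $[0,1]^{kd}$, and $\vol(E)$ denotes volume in that space.

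\section{Approximate Regret Minimization}\label{sec:main}

The algorithm has two components.
\begin{enumerate}
\item A partition $\calP_t$ into regions (Section~\ref{sec:regions}). Each region carries a number, its \emph{charge}, and is split when the charge reaches a global threshold $\theta$.
\item MWUA over $\calP_t^k$ (Section~\ref{sec:mwua}). When an expert is cut into pieces, they share its weight in proportion to volume.
\end{enumerate}
The parameters are
\[
h=\lceil\log T\rceil+1,\qquad \eta=\frac\eps4,\qquad
R=\Bigl\lceil\frac{2\sqrt{dkh}}{\eta}\Bigr\rceil,\qquad M=kh(4R+2)^d+1 .
\]

\begin{algorithm}[ht]
\caption{Online $k$-means}\label{alg:main}
\DontPrintSemicolon
$\calP_1\gets\{[0,1]^d\}$ and $\theta\gets1$; the only region has charge $0$ and the only expert has weight $1$\;
\For{$t=1$ \KwTo $T$}{
Draw $E\in\calP_t^k$ with probability proportional to $w_t(E)$ and output its prediction\;
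Receive $x_t$ and compute $\calP_{t+1}$ by Algorithm~\ref{alg:refine}\;
For each $E'\in\calP_{t+1}^k$, take the $E\in\calP_t^k$ that contains it and set
$w_{t+1}(E')\gets w_t(E)\,\bigl(1-\eta\,\ell(E,x_t)/d\bigr)\,\vol(E')/\vol(E)$\;
}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Refinement step}\label{alg:refine}
\DontPrintSemicolon
$\calP_{t+1}\gets\calP_t$\;
\ForEach{$Q\in\calP_t$ with $\dist(x_t,Q)\le R\,s(Q)$}{
Add $s(Q)^2$ to the charge of $Q$ (we say that $x_t$ \emph{charges} $Q$)\;
\If{the charge of $Q$ is at least $\theta$}{
\emph{Split} $Q$: replace it in $\calP_{t+1}$ by its children, each with charge $0$\;
Double $\theta$ if the total number of splits so far is a multiple of $M$\;
}
}
\end{algorithm}

We state the guarantees first and then treat the components in turn. The proofs are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
On every stream, Algorithm~\ref{alg:main} satisfies
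\[
\mathbb E[L_T]\le(1+\eps)\opt+\frac{9kd^2h}{\eps}
\]
and runs in time $T\cdot O\bigl(\eps^{-1}\sqrt{dk\log T}\bigr)^{k(d+4)}$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\gamma=\sqrt{kdh/T}$. Run with $\min\{1,\max\{\eps,\gamma\}\}$ in place of $\eps$, Algorithm~\ref{alg:main} has expected regret at most
\[
\eps\cdot\opt+10\sqrt{kd^3Th}.
\]
Its expected regret and running time are within \eqref{eq:old-regret} and \eqref{eq:old-time}, the bounds of the main theorem of \cite{CGKR}.
\end{corollary}

\subsection{Region Decomposition by Charging}\label{sec:regions}

No charge can exceed $T$, so the doubling rule keeps the partition small whatever the data.

\begin{lemma}\label{lem:size}
Every region that is created has level in $\{0,\dots,h-1\}$, and $|\calP_t|\le 2^dhM$ for all $t\le T+1$.
\end{lemma}

The danger is that the threshold grows too large and useful regions stay unsplit. But $M$ exceeds the number of regions that lie close to an optimal centre. Each doubling is therefore preceded by the split of a region far from all of them, and the optimum pays heavily for the points that charged it.

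\begin{lemma}\label{lem:charge}
No region ever has charge greater than $2+2\,\opt/R^2$.
\end{lemma}

Let $E_t^*$ be the expert in $\calP_t^k$ that contains $C^*$, and let $A=\sum_{t=1}^T\ell(E_t^*,x_t)$. This expert rounds each optimal centre to the midpoint of its current region. In each round, the rounding error is either small compared with $r_t$ or recorded in the charge of that region.

\begin{lemma}\label{lem:track}
$A\le(1+2\eta)\opt+dkh/\eta$.
\end{lemma}

\subsection{MWUA with Volume Weights}\label{sec:mwua}

Cutting an expert into pieces changes neither the total weight nor the weight per unit volume. The usual analysis of MWUA therefore compares the learner with the sequence $E_1^*,\dots,E_T^*$.

\begin{lemma}\label{lem:mwua}
$\mathbb E[L_T]\le(1+\eta)A+kd^2h/\eta$.
\end{lemma}

\subsection{Approximate Regret Bound}

Substituting Lemma~\ref{lem:track} into Lemma~\ref{lem:mwua} gives the loss bound of Theorem~\ref{thm:main}, and Lemma~\ref{lem:size} gives the running time. Corollary~\ref{cor:main} follows because $\opt\le dT$. The arithmetic is in Appendix~\ref{app:combine}.

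\section{Discussion}

The partition and the weights are deterministic functions of the past points, and the proofs bound the sum of the weighted average losses on every stream. Theorem~\ref{thm:main} therefore also holds, with $\mathbb E[\opt]$ in place of $\opt$, when $x_t$ may depend on $C_1,\dots,C_{t-1}$.

The running time remains exponential in $kd$, because a weight is stored for every $k$-tuple of regions. It would be interesting to know whether the charging rule can be combined with the projections of \cite{GLWZ}, so as to remove $d$ from the exponent without an additive term linear in $T$.

\appendix

\section{Proofs of Results from Section~\ref{sec:basic}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $s$ be the side at the given level. In each coordinate $a$, the interval $[is,(i+1)s]$ of such a region must meet $[p_a-ms,\,p_a+ms]$. Hence $p_a/s-m-1\le i\le p_a/s+m$, which leaves at most $2m+2$ integers $i$.
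\end{proof}

\section{Proofs of Results from Section~\ref{sec:main}}\label{app:main}

\subsection{Region Decomposition}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
A region is charged at most once per round. So when $Q$ is split,
\[
1\le\theta\le T\,s(Q)^2\le T .
\]
Thus $Q$ has level at most $\frac12\log T<h-1$, and its children have level at most $h-1$. Also, splits occur only while $\theta\in\{1,2,\dots,2^{h-1}\}$, and at most $M$ occur at each value. Each split increases the number of regions by $2^d-1$, so $|\calP_t|\le1+(2^d-1)hM\le2^dhM$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Let $\theta$ be the final threshold. Just before a region is charged, its charge is below $\theta$: either it is zero, or the region escaped splitting when it was last charged. Increments are at most $1$, so all charges stay below $\theta+1$. It now suffices to show that $\theta>1$ implies $\theta\le2\,\opt/R^2$.

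If $\theta>1$, then $M$ distinct regions were split while the threshold was $\theta/2$. There are $k$ optimal centres and at most $h$ levels, so by Lemma~\ref{lem:count} at most $kh(4R+2)^d<M$ of these regions $Q$ lie within distance $2R\,s(Q)$ of an optimal centre. Pick one, $Q$, that does not. If $x_t$ charged $Q$, then
\[
r_t\ \ge\ \min_i\dist(c_i^*,Q)-\dist(x_t,Q)\ >\ 2R\,s(Q)-R\,s(Q)\ =\ R\,s(Q).
\]
So each point that added $s(Q)^2$ to the charge of $Q$ contributes at least $R^2s(Q)^2$ to $\opt$. The charge of $Q$ reached $\theta/2$, and therefore $\opt\ge R^2\theta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Let $Q_t\in\calP_t$ be the region containing an optimal centre nearest to $x_t$, and let $s_t=s(Q_t)$. If $x_t$ does not charge $Q_t$, then $r_t\ge\dist(x_t,Q_t)>Rs_t$, so $s_t^2\le r_t^2/R^2$. Otherwise $s_t^2$ is added to the charge of a region that contains an optimal centre. There are at most $kh$ such regions, one for each centre and level. By Lemma~\ref{lem:charge},
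\begin{equation}\label{eq:sides}
\sum_{t=1}^T s_t^2\ \le\ \frac{\opt}{R^2}+kh\Bigl(2+\frac{2\,\opt}{R^2}\Bigr)\ \le\ \frac{3kh}{R^2}\,\opt+2kh .
\end{equation}
The midpoint of $Q_t$ is one of the centres predicted by $E_t^*$, and it is within $\sqrt d\,s_t/2$ of every point of $Q_t$. Since $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$ and $1+1/\eta\le2/\eta$,
\[
\ell(E_t^*,x_t)\le\Bigl(r_t+\frac{\sqrt d\,s_t}{2}\Bigr)^2\le(1+\eta)\,r_t^2+\frac{d}{2\eta}\,s_t^2 .
\]
Sum over $t$, and use \eqref{eq:sides} and $R^2\ge4dkh/\eta^2$:
\[
A\le\Bigl(1+\eta+\frac{3dkh}{2\eta R^2}\Bigr)\opt+\frac{dkh}{\eta}\le(1+2\eta)\opt+\frac{dkh}{\eta}.\qedhere
\]
\end{proof}

\subsection{MWUA}

\begin{proof}[Proof of Lemma~\ref{lem:mwua}]
Let $W_t=\sum_{E}w_t(E)$, and let $\bar\ell_t=\sum_E w_t(E)\,\ell(E,x_t)/W_t$ be the expected loss in round $t$. Both sums are over $\calP_t^k$. The volumes of the pieces of an expert add up to its volume, so $W_{t+1}=W_t(1-\eta\bar\ell_t/d)$. As $W_1=1$,
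\[
W_{T+1}\le\exp\Bigl(-\frac\eta d\sum_{t=1}^T\bar\ell_t\Bigr).
\]
On the other hand $E_{t+1}^*\subseteq E_t^*$. So the ratio $w_t(E_t^*)/\vol(E_t^*)$ starts at $1$ and is multiplied by $1-y_t$ in round $t$, where $y_t=\eta\,\ell(E_t^*,x_t)/d\in[0,\eta]$. As $\eta\le\frac12$, we have $\ln(1-y_t)\ge-y_t-y_t^2\ge-(1+\eta)y_t$. By Lemma~\ref{lem:size}, $\vol(E_{T+1}^*)\ge2^{-kdh}\ge e^{-kdh}$. Hence
\[
W_{T+1}\ge w_{T+1}(E_{T+1}^*)=\vol(E_{T+1}^*)\prod_{t=1}^T(1-y_t)\ge\exp\Bigl(-kdh-\frac\eta d(1+\eta)A\Bigr).
\]
Comparing the exponents gives $\mathbb E[L_T]=\sum_t\bar\ell_t\le(1+\eta)A+kd^2h/\eta$.
\end{proof}

\subsection{Combining the Components}\label{app:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:track} and~\ref{lem:mwua}, with $\eta=\eps/4\le\frac14$,
\[
\mathbb E[L_T]\le(1+\eta)(1+2\eta)\opt+(2+\eta)\frac{kd^2h}{\eta}\le(1+\eps)\opt+\frac{9kd^2h}{\eps}.
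\]
For the running time, Lemma~\ref{lem:size} and $kh\le R^2$ bound the number of regions by
\[
K=2^dhM\le2kh^2(8R+4)^d\le(12R)^{d+4}.
\]
The refinement step takes $O(dK)$ operations, during which we record for each region of $\calP_{t+1}$ the region of $\calP_t$ containing it. Sampling and updating the weights then take $O(kd)$ operations for each of at most $K^k$ experts. The total is $O(TkdK^k)$. This has the stated form, since $kd\le2^{kd}$ and $R=O(\eps^{-1}\sqrt{dk\log T})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Note that $\gamma dT=kd^2h/\gamma=\sqrt{kd^3Th}$. If $\gamma>1$, the regret is at most $L_T\le dT\le\gamma dT$. Otherwise Theorem~\ref{thm:main} and $\opt\le dT$ bound the expected regret by
\[
(\eps+\gamma)\opt+\frac{9kd^2h}{\gamma}\le\eps\cdot\opt+10\sqrt{kd^3Th}.
\]
This is within \eqref{eq:old-regret}, because $\sqrt{kh}=O(k\log T)$. The accuracy parameter used is at least $\eps$, so the time bound of Theorem~\ref{thm:main} still applies. It is within \eqref{eq:old-time}, because $\eps^{-1}\sqrt{dk\log T}\le\sqrt d\,k^2\eps^{-2}\log T$.
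\end{proof}

\end{document}
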